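# Near-Minimax Online Metric Learning in Polynomial Time on Bounded Convex Spectral Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a Mahalanobis distance under squared loss, with difference vectors in the unit ball of $\mathbb R^d$, targets in $[0,1]$, and comparison matrices $0\preceq A\preceq I$. We strengthen the LogDet loss bound of Davis et al. (2007) in this setting. Our randomized polynomial-time algorithm outputs a positive semidefinite matrix in every round. Against matrices of trace at most $\tau\ge1$, its regret over $T\ge d$ rounds is
$$\min\{\sqrt{\tau T},\ (d\tau^2T)^{1/3},\ d^2\}$$
up to a logarithmic factor, and we prove a matching lower bound. To our knowledge, no earlier polynomial-time method attains the middle rate. More generally, the same algorithm is minimax optimal, up to a logarithmic factor and an additive logarithm, on every closed, convex, rotation-invariant class of such matrices that contains a matrix of spectral norm one. Finally, under an unproved average-case hypothesis about Gaussian mixtures, we show that convexity is needed. Against rank-two matrices, regret $O(d\log T)$ is possible in exponential time, but at $T=d^5$ no polynomial-time learner has regret $d^{2-c}$ for a constant $c>0$.

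## 1. Introduction

Information about a distance function often arrives one pair of points at a time. An online metric learner holds a Mahalanobis matrix, predicts the distance of the next pair, and then receives the target distance. Its total squared error $L$ is compared with the error $L_A$ of a fixed matrix $A$.

Davis et al. (2007, Theorem 2) analyze an online algorithm regularized by the divergence $D_{\ell d}(A,I)=\operatorname{tr}A-\ln\det A-d$. For difference vectors of length at most $R$ and the best offline matrix $A^*$, their bound reads
$$L\le \frac{1}{4\eta_{\min}R^2}L_{A^*}+\frac1{\eta_{\min}}D_{\ell d}(A^*,I).\tag{1.1}$$
Here $\eta_{\min}$ is the smallest step size used, and it depends on the data. The efficient methods now available have leading constant one, and they are of two kinds. First-order methods have regret growing as $\sqrt T$. Second-order methods have regret of order $d^2\log T$, which charges for every entry of the matrix even when the metric is concentrated on a few directions.

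In this paper, we show that a polynomial-time learner can do polynomially better than both. Assume that $R=1$, that targets lie in $[0,1]$, and that $0\preceq A\preceq I$. Put $\ell=\ln(24dT)$. With high probability, our algorithm satisfies
$$L\le\Big(1+\frac4\lambda\Big)L_A+O\Big(\sum_{i=1}^d\min\big\{\lambda\delta_i^2,\ |\delta_i|\sqrt{\lambda d\ell}\big\}+\ell\Big)\tag{1.2}$$
simultaneously for all $\lambda\ge4$ and $a\in[0,1]$, where the $\delta_i$ are the eigenvalues of $A-aI$.

For $a=1$ the sum is at most $2\lambda D_{\ell d}(A,I)$, because $(1-x)^2\le2(x-1-\ln x)$ on $(0,1]$. So (1.2) contains a bound of the form (1.1), with a leading constant as close to one as we like and no dependence on step sizes. The main gain comes from the second entry of the minimum, which grows only as $\sqrt\lambda$. For matrices of trace one and $T=d^4$, it lowers the regret from about $d^2$ to about $d^{5/3}$.

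We then show that the bound is nearly the best possible on bounded convex classes defined by their spectra (Theorem 2). We also give a conditional obstruction for nonconvex classes (Theorem 3).

The improvement has a computational cost. The method of Davis et al. takes $O(d^2)$ time per round, whereas our main algorithm solves polynomially many convex programs per round. We also give a deterministic $O(d^4)$ variant. It predicts distances without maintaining a positive semidefinite matrix, and it needs no upper bound on $A$.

## 2. Related Work

Online metric learning was studied by Shalev-Shwartz et al. (2004). Following (1.1), Jain et al. (2008) and Kulis & Bartlett (2010) analyzed implicit LogDet updates, the latter obtaining regret of order $\sqrt T$.

The problem is also linear regression in $d(d+1)/2$ variables. Tuned gradient descent from $A_0$ has regret $O(\|A-A_0\|_F\sqrt{L_A}+\|A-A_0\|_F^2)$ (Cesa-Bianchi et al., 1996). Matrix exponentiated gradient (Tsuda et al., 2005) likewise gives a square-root rate. The forecaster of Vovk (2001) and Azoury & Warmuth (2001) has regret $O(d^2\log T)$. Online Newton methods (Hazan et al., 2007; Bai et al., 2026) also pay for the number of parameters. On matrices of trace at most $\tau$, the best of these guarantees is $\min\{\sqrt{\tau T},d^2\}$ up to logarithms. Ours is smaller for $\tau d^2\ll T\ll d^5/\tau^2$.

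If running time is ignored, minimax rates for squared loss are governed by sequential entropy (Rakhlin & Sridharan, 2014). In our problem one could start gradient descent from every point of a net of low-rank matrices and aggregate the runs, but such nets have exponential size. Our main contribution is to reach the minimax rate in polynomial time.

Several ingredients come from earlier work. We follow a perturbed leader (Kalai & Vempala, 2005) and view the perturbation as smoothing (Abernethy et al., 2014). Gaussian matrix perturbations were used for online PCA by Kotłowski & Warmuth (2015). Noise that is used up as the game proceeds appears in random playout (Rakhlin et al., 2012). Splitting a parameter into a ridge part and a structured part is the idea of the offline lava estimator (Chernozhukov et al., 2017). The step we add is to make the noise covariance proportional to the inverse ridge Hessian. Curvature then pays for one part of each gradient, and the decrease in noise pays for the rest.

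## 3. Problem Formulation

The horizon $T$ is known. In round $t$ the learner chooses a matrix $A_t$ in
$$\mathcal M=\{A:0\preceq A\preceq I\}.$$
It then receives the difference $z_t$ of a pair of points, with $\|z_t\|\le1$, predicts $z_t^\top A_tz_t$, and observes $y_t\in[0,1]$. We write
$$L=\sum_{t=1}^T(y_t-z_t^\top A_tz_t)^2,\qquad L_t(A)=\sum_{s\le t}(y_s-z_s^\top Az_s)^2,\qquad L_A=L_T(A).$$

The regret against $K\subseteq\mathcal M$ is $L-\min_{A\in K}L_A$. Let $R_T(K)$ be the smallest worst-case expected regret over fixed sequences. In this definition, and in our lower bounds, the learner may be randomized and may predict any real number after seeing $z_t$.

Symmetric matrices form a Euclidean space of dimension $n=d(d+1)/2$ under $\langle A,B\rangle=\operatorname{tr}AB$. The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $X\otimes X$ for the operator $U\mapsto\langle X,U\rangle X$. Given $\lambda\ge4$, define
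$$X_t=z_tz_t^\top,\qquad \Sigma_t=\sum_{s\le t}X_s\otimes X_s,\qquad H_t=\lambda\,\mathrm{Id}+\Sigma_t,$$
$$v_t=\langle X_t,H_{t-1}^{-1}X_t\rangle,\qquad V_t=\lambda H_{t-1}^{-1}X_t.$$
Then $v_t\le1/\lambda$ and $\|V_t\|_F\le1$. The Sherman–Morrison formula gives
$$\lambda^2\big(H_{t-1}^{-1}-H_t^{-1}\big)=\frac{V_t\otimes V_t}{1+v_t}.\tag{3.1}$$

## 4. Algorithm

We first analyze a learner with fixed parameters and exact expectations. We then approximate the expectations and remove the parameters.

### 4.1. Perturbed Least Squares with Shrinking Noise

Fix a prior matrix $A_0$, a number $\lambda\ge4$, and a radius $\nu\in[0,d]$. For $U\in\mathcal M$ and symmetric $C$ with $\|C\|_1\le\nu$, let
$$J_t(U,C;\xi)=\langle\xi,C\rangle-L_t(U)-\lambda\|U-A_0-C\|_F^2,\qquad f_t(\xi)=\max_{U,C}J_t(U,C;\xi).$$

The function $f_t$ is convex and Lipschitz, and every maximizing $C$ is a subgradient. Hence, for almost every $\xi$, the maximizing $C$ is unique and equals $\nabla f_t(\xi)$. Strict concavity in $U$ then makes $U$ unique as well. Denote the maximizer by $(U_t(\xi),C_t(\xi))$.

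Let $\xi_t$ be a centered Gaussian symmetric matrix with covariance operator $128\,\ell\lambda^2H_t^{-1}$.

> **Algorithm 1.** Metric learning with shrinking noise
>
> **Input:** $A_0$, $\lambda$, $\nu$. For $t=1,\dots,T$:
>
> 1. Set $A_t=\mathbb E\,U_{t-1}(\xi_{t-1})$.
> 2. Receive $z_t$ and predict $z_t^\top A_tz_t$.
> 3. Receive $y_t$ and update $L_t$ and $H_t$.

Each $A_t$ lies in $\mathcal M$ by convexity. In the analysis the data sequence is fixed, and expectations are over the noise only.

### 4.2. Analysis

The first lemma says that Gaussian noise can pay for a bounded shift of a convex function.

**Lemma 1.** *Let $F:\mathbb R\to\mathbb R$ be convex, differentiable and $\Lambda$-Lipschitz. Let $g$ be standard normal, $s\ge1$ and $|\rho|\le1$. Then*
$$F(\rho)\le\mathbb EF(sg)+\rho\,\mathbb EF'(sg)+12\Lambda e^{-s^2/4}.$$

*Proof.* Put $\omega=1+\rho g/s$. By Gaussian integration by parts, the first two terms on the right sum to $\mathbb E[\omega F(sg)]$.

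Let $\tilde F(x)=F(x)-F(\rho)-F'(\rho)(x-\rho)$, so that $0\le\tilde F(x)\le2\Lambda|x-\rho|$. Since $\mathbb E\omega=1$ and $\mathbb E[\omega sg]=\rho$, we have
$$\mathbb E[\omega F(sg)]-F(\rho)=\mathbb E[\omega\tilde F(sg)].$$
The weight $\omega$ can be negative only if $|g|>s$. In that case $\omega\ge-|g|/s$ and $\tilde F(sg)\le4\Lambda s|g|$. Therefore
$$\mathbb E[\omega\tilde F(sg)]\ge-4\Lambda\,\mathbb E\big[g^2\mathbf 1_{|g|>s}\big]\ge-4\Lambda e^{-s^2/4}\,\mathbb E\big[g^2e^{g^2/4}\big].$$
The last expectation equals $2\sqrt2<3$. ∎

Define the potential $\Phi_t=\mathbb Ef_t(\xi_t)$ and the residual $\rho_t=y_t-\langle A_t,X_t\rangle\in[-1,1]$.

**Lemma 2 (Change of the potential).** $\ \Phi_t+(1-2v_t)\rho_t^2\le\Phi_{t-1}+1/T$.

*Proof.* Drop the index $t$ from $X,V,v,\rho$, and let $\bar C=\mathbb E\,C_{t-1}(\xi_{t-1})$. Convexity of the square gives
$$(y_t-\langle U,X\rangle)^2\ge\rho^2-2\rho\langle X,U-A_t\rangle.$$
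Write $\langle X,U\rangle=\langle V,C\rangle+h(U,C)$, which defines a linear function $h$. Split $J_{t-1}$ into two halves and maximize them separately. This gives
$$f_t(\xi)+\rho^2+2\rho\langle X,A_t\rangle\le\tfrac12f_{t-1}(\xi+4\rho V)+\tfrac12\psi(\xi),\tag{4.1}$$
where $\psi(\xi)=\max_{U,C}\{J_{t-1}(U,C;\xi)+4\rho h(U,C)\}$.

By (3.1), $\xi_{t-1}$ has the law of $\xi_t+4sgV$, where $g$ is an independent standard normal and $s^2=8\ell/(1+v)\ge4\ell$.

*The first term.* The function $F(x)=\mathbb Ef_{t-1}(\xi_t+4xV)$ is convex and $4\nu$-Lipschitz. Its derivative is $F'(x)=4\,\mathbb E\langle V,C_{t-1}(\xi_t+4xV)\rangle$. Thus $\mathbb EF(sg)=\Phi_{t-1}$ and $\mathbb EF'(sg)=4\langle V,\bar C\rangle$. Since $48\nu e^{-\ell}\le2/T$, Lemma 1 yields
$$\mathbb Ef_{t-1}(\xi_t+4\rho V)\le\Phi_{t-1}+4\rho\langle V,\bar C\rangle+2/T.\tag{4.2}$$

*The second term.* Fix $\xi$. Let $(\Delta U,\Delta C)$ be the displacement of a feasible pair $(U,C)$ from the maximizer of $J_{t-1}$. The objective is a concave quadratic on a convex set, so first-order optimality gives
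$$J_{t-1}(U,C;\xi)\le f_{t-1}(\xi)-q,\qquad q=\langle\Delta U,\Sigma_{t-1}\Delta U\rangle+\lambda\|\Delta U-\Delta C\|_F^2.\tag{4.3}$$
With $W=H_{t-1}^{-1}X$, we have $X=\Sigma_{t-1}W+\lambda W$ and $V=\lambda W$. Hence
$$h(\Delta U,\Delta C)=\langle W,\Sigma_{t-1}\Delta U\rangle+\lambda\langle W,\Delta U-\Delta C\rangle.$$
By Cauchy–Schwarz, its absolute value is at most $\sqrt{\langle W,H_{t-1}W\rangle\,q}=\sqrt{vq}$. Since $4|\rho|\sqrt{vq}-q\le4\rho^2v$, we obtain
$$\psi(\xi)\le f_{t-1}(\xi)+4\rho\,h\big(U_{t-1}(\xi),C_{t-1}(\xi)\big)+4\rho^2v.$$
The function $\psi$ is convex, so Jensen's inequality gives
$$\mathbb E\psi(\xi_t)\le\mathbb E\psi(\xi_{t-1})\le\Phi_{t-1}+4\rho\,h(A_t,\bar C)+4\rho^2v.\tag{4.4}$$

Now take expectations in (4.1) at $\xi=\xi_t$, and insert (4.2) and (4.4). The linear terms cancel, because $\langle V,\bar C\rangle+h(A_t,\bar C)=\langle X,A_t\rangle$. ∎

**Lemma 3.** *If $A\in\mathcal M$ and $A-A_0=B+C$ with $B,C$ symmetric and $\|C\|_1\le\nu$, then Algorithm 1 satisfies*
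$$\sum_t(1-2v_t)\rho_t^2\le L_A+\lambda\|B\|_F^2+23\nu\sqrt{\lambda d\ell}+1.\tag{4.5}$$

*Proof.* Sum Lemma 2 over $t$. The pair $(A,C)$ is feasible and $\xi_T$ is centered, so $\Phi_T\ge-L_A-\lambda\|B\|_F^2$.

Also $\Phi_0\le\nu\,\mathbb E\|\xi_0\|$. The matrix $\xi_0$ has the law of $\sqrt{128\ell\lambda}\,(G+G^\top)/2$, where $G$ has independent standard normal entries. The standard bound $\mathbb E\|G\|\le2\sqrt d$ finishes the proof. ∎

### 4.3. A Polynomial-Time Learner without Tuning

**Lemma 4.** *For $4\le\lambda\le8T$ and $\beta\in(0,1)$, one can compute in time polynomial in $d$, $T$ and $\ln(1/\beta)$ a matrix in $\mathcal M$ that is within $1/T$ of $A_t$ in Frobenius norm with probability at least $1-\beta$.*

*Proof.* Draw $\xi=\xi_{t-1}$. Use the ellipsoid method to find a feasible $(U',C')$ whose value is within $\epsilon$ of the maximum $f(\xi)=f_{t-1}(\xi)$. We show that, on average, it is close to the exact maximizer $(U,C)$.

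Let $Q$ be symmetric with $\|Q\|_F=1$, and put $x=\sqrt\epsilon$. Evaluating the objectives at $\xi\pm xQ$ on the two pairs gives
$$x\,|\langle C'-C,Q\rangle|\le f(\xi+xQ)+f(\xi-xQ)-2f(\xi)+\epsilon.$$
The covariance of $\xi$ is at least $\mathrm{Id}/T$. A shift by $uQ$ therefore changes its law by at most $|u|\sqrt T/2$ in total variation. Since $|\langle\nabla f,Q\rangle|\le d$, the derivative of $u\mapsto\mathbb Ef(\xi+uQ)$ is $d\sqrt T$-Lipschitz. It follows that
$$\mathbb E|\langle C'-C,Q\rangle|\le(d\sqrt T+1)\sqrt\epsilon.$$
By (4.3), $\|(U'-U)-(C'-C)\|_F\le\sqrt\epsilon$. Summing over an orthonormal basis of matrices $Q$, we get
$$\mathbb E\|U'-U\|_F\le\big(n(d\sqrt T+1)+1\big)\sqrt\epsilon.$$
An inverse-polynomial $\epsilon$ makes this at most $1/(2T)$. Average polynomially many independent copies of $U'$, and apply Hoeffding's inequality to each entry. ∎

The **combined learner** runs this approximation for every choice of the following parameters:

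- $A_0=aI$, with $a\in[0,1]$ a multiple of $1/(dT)$;
- $\nu\in[0,d]$ a multiple of $1/(dT)$;
- $\lambda\in[4,8T]$ a power of two.

It outputs the average of the resulting matrices, with weights proportional to $\exp(-\frac12\cdot\text{past loss})$. Squared loss is $\frac12$-exp-concave on $[0,1]$. The combined loss therefore exceeds that of any copy by at most twice the logarithm of the number of copies (Cesa-Bianchi & Lugosi, 2006, Section 3.3). This overhead is $O(\ell)$.

**Theorem 1 (Loss bound).** *Suppose $\|z_t\|\le1$ and $y_t\in[0,1]$. The combined learner outputs matrices in $\mathcal M$ and runs in time polynomial in $d$, $T$ and $\ln(1/\beta)$. With probability at least $1-\beta$, even on adaptively chosen data, it satisfies*
$$L\le\Big(1+\frac4\lambda\Big)L_A+c_1\sum_{i=1}^d\min\big\{\lambda\delta_i^2,\ |\delta_i|\sqrt{\lambda d\ell}\big\}+c_1\ell\tag{4.6}$$
*and*
$$L\le L_A+c_1d^2\ell\tag{4.7}$$
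*for all $A\in\mathcal M$, $a\in[0,1]$ and $\lambda\ge4$. Here the $\delta_i$ are the eigenvalues of $A-aI$, and $c_1$ is an absolute constant.*

*Proof.* Apply Lemma 4 conditionally on the past, with a union bound over rounds and copies. With probability $1-\beta$, every copy has loss within $2$ of its exact version. Lemma 3 holds for the exact version on every sequence.

For (4.6) we may assume $\lambda\le4T$, because $L_A\le T$ and the sum is nondecreasing in $\lambda$. Let $C$ be the part of the spectral decomposition of $A-aI$ on which the second entry of the minimum is the smaller one. Then $\|C\|_1\le d$.

Choose a copy with parameters $\lambda'\in[\lambda,2\lambda]$, $|a'-a|\le1/(dT)$ and $0\le\nu-\|C\|_1\le1/(dT)$. Put $B=A-a'I-C$. In this copy $v_t\le1/\lambda$, and $(1-2/\lambda)^{-1}\le1+4/\lambda\le2$. By Lemma 3, the loss of its exact version is at most
$$(1+4/\lambda)L_A+4\lambda\|B\|_F^2+46\nu\sqrt{2\lambda d\ell}+2.$$
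Here $\|B\|_F^2\le2\|A-aI-C\|_F^2+2/(dT^2)$. The roundings of $a$ and $\nu$ therefore contribute $O(\ell)$, and (4.6) follows.

For (4.7), take $a=\nu=0$ and $\lambda=4$ in (4.5). Then $\|B\|_F^2\le d$, and
$$\sum_tv_t\rho_t^2\le2\sum_t\ln(1+v_t)=2\ln\det(H_T/\lambda)\le2n\ln(1+T).\qquad∎$$

For example, suppose $\operatorname{tr}A\le\tau$. Taking $a=0$ and $\lambda=4+(L_A/(\tau\sqrt{d\ell}))^{2/3}$ gives
$$L\le L_A+O\big((d\tau^2\ell L_A)^{1/3}+\tau\sqrt{d\ell}+\ell\big).$$

### 4.4. A Faster Variant for Predicting Distances

If only the predicted distances are needed, we can replace the noise by matrix weights with a second-order correction, in the style of Steinhardt & Liang (2014) and Foster et al. (2018).

> **Algorithm 2.** Deterministic distance prediction
>
> **Input:** $A_0$, $\lambda\ge4$, $\nu\ge0$. Set $\eta=\sqrt{\ln(2d)/(4\lambda d)}$. For $t=1,\dots,T$:
>
> 1. Compute the ridge prediction $m_t=\langle X_t,H_{t-1}^{-1}(\lambda A_0+\sum_{s<t}y_sX_s)\rangle$.
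> 2. Let $P_t$ be $\exp\sum_{s<t}(\eta G_s-\eta^2G_s^2)$, normalized to trace one.
> 3. Set $p_t=m_t+\nu\langle P_t,\operatorname{diag}(V_t,-V_t)\rangle$. Predict $\hat y_t$, the point of $[0,1]$ nearest to $p_t$.
> 4. Set $G_t=(y_t-\hat y_t)\operatorname{diag}(V_t,-V_t)$.

A round takes $O(d^4)$ arithmetic operations and one matrix exponential of order $2d$.

**Proposition 1.** *Suppose $\|z_t\|\le1$ and $y_t\in[0,1]$. For every $A=A_0+B+C$ with $B,C$ symmetric and $\|C\|_1\le\nu$,*
$$\sum_t(y_t-\hat y_t)^2\le(1+1/\lambda)L_A+(1+\lambda)\|B\|_F^2+6\nu\sqrt{\lambda d\ln(2d)}.$$

*Proof.* The number $u_t=m_t+\langle V_t,C\rangle$ is the prediction of ridge regression centered at $A_0+C$. The ridge identity (Zhdanov & Vovk, 2009, Theorem 1) states that
$$\sum_t\frac{(y_t-u_t)^2}{1+v_t}=\min_U\big\{L_U+\lambda\|U-A_0-C\|_F^2\big\},$$
with $U$ ranging over all symmetric matrices. Hence $\sum_t(y_t-u_t)^2\le(1+1/\lambda)(L_A+\lambda\|B\|_F^2)$.

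Summing (3.1) gives $\sum_tV_t\otimes V_t\preceq2\lambda\,\mathrm{Id}$. For a unit vector $w$, apply this to the symmetric parts of $we_1^\top,\dots,we_d^\top$ and add. The result is $\sum_t\|V_tw\|^2\le2\lambda d$, so $\sum_tG_t^2\preceq2\lambda dI$.

We have $\|\eta G_t\|\le\frac12$, and $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. The Golden–Thompson inequality, applied in each round, gives
$$\ln\operatorname{tr}\exp\sum_t(\eta G_t-\eta^2G_t^2)\le\ln(2d)+\eta\sum_t\langle P_t,G_t\rangle.$$
Writing $\rho_t=y_t-\hat y_t$, we deduce
$$\Big\|\sum_t\rho_tV_t\Big\|-\sum_t\langle P_t,G_t\rangle\le\frac{\ln(2d)}\eta+2\lambda d\eta=3\sqrt{\lambda d\ln(2d)}.$$
Finally, $\rho_t^2-(y_t-u_t)^2\le2\rho_t(u_t-\hat y_t)\le2\rho_t(u_t-p_t)$. The sum of the right-hand sides is at most $2\nu$ times the left side of the last display. ∎

## 5. Optimality

### 5.1. Convex Spectral Classes

Throughout this subsection $T\ge d\ge3$. Call $K\subseteq\mathcal M$ a *normalized convex spectral class* if it is closed, convex, invariant under orthogonal conjugation, and contains a matrix of spectral norm one. Examples are the intersections of $\mathcal M$ with LogDet balls around $I$, and with Schatten-norm balls of radius at least one around $0$.

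Let $\kappa_r$ be the maximum, over $A\in K$, of the sum of the $r$ largest absolute eigenvalues of $A-(\operatorname{tr}A/d)I$. Define
$$M(K)=\max_{1\le r\le d}\min\big\{rd,\ \kappa_r\sqrt{T/r}\big\}.$$

The lower bound uses the standard device of random-sign labels.

**Lemma 5.** *Suppose a normalized convex spectral class $K$ contains $bI+\alpha\Pi$, where $\Pi$ is an orthogonal projection of rank $r$ with $1\le r\le d/3$. Then $R_T(K)=\Omega(\min\{rd,|\alpha|\sqrt{rT}\})$.*

*Proof.* Assume $\alpha\ne0$, and note that $|\alpha|\le1$. The convex hull of the rank-$r$ projections is $\{P\in\mathcal M:\operatorname{tr}P=r\}$. So $K$ contains $bI+\alpha P$ for every such $P$. Index the coordinates from $0$. The class also contains a diagonal matrix $D$ with $D_{00}=1$.

*The comparison matrices.* Put $s=\min\{\lfloor d/3\rfloor,\lfloor T/r\rfloor\}$ and $p=\min\{r,s\}$. On the coordinates other than $0$, place $\lfloor r/p\rfloor$ disjoint complete bipartite graphs with sides of sizes $p$ and $s$. They use at most $2d/3$ coordinates, and their total number of edges is $m\in[rs/2,rs]$. Let $N$ be the largest odd integer at most $T/(rs)$, so that $N\ge T/(3rs)$.

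There is an absolute constant $c_0\ge1$ such that a uniform $p\times s$ sign matrix $S$ has $\|S\|\le c_0\sqrt s$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Call such an $S$ good. Set
$$\gamma=\min\Big\{\frac1{c_0\sqrt s},\frac1{|\alpha|\sqrt N}\Big\},\qquad Q(S)=\frac14\begin{pmatrix}I&\gamma S\\\gamma S^\top&\gamma^2S^\top S\end{pmatrix}.$$
If $S$ is not good, replace $Q(S)$ by its diagonal. In both cases $0\preceq Q(S)\preceq I/2$, the trace is at most $p/2$, and the diagonal does not depend on $S$.

Given one sign matrix per graph, let $Q$ be the direct sum of these blocks, padded with zeros. Then $P=Q+\frac{r-\operatorname{tr}Q}{d}I$ lies in $\mathcal M$ and has trace $r$. Hence
$$A=\tfrac12D+\tfrac12(bI+\alpha P)\in K.$$
For an edge $ij$, let $z_{ij}=(e_0+e_i+e_j)/2$. In a good block,
$$z_{ij}^\top Az_{ij}=\mu_{ij}+\alpha\gamma S_{ij}/16,$$
and in other blocks the value is $\mu_{ij}$. The number $\mu_{ij}=(A_{00}+A_{ii}+A_{jj})/4$ lies in $[1/8,3/4]$ and does not depend on the signs.

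*The sequence.* Present each $z_{ij}$ exactly $N$ times, with targets $\mu_{ij}\pm1/8$ given by independent fair signs. Fill the remaining rounds with $z=0$ and $y=0$. Every learner has expected loss at least $N/64$ per edge.

Let $Z_{ij}$ be the sum of the signs on edge $ij$. Choose $S_{ij}=\operatorname{sign}(\alpha Z_{ij})$, and put $\epsilon=|\alpha|\gamma/16$. The loss of $A$ on that edge is $N/64-\epsilon|Z_{ij}|/4+N\epsilon^2$ if the block is good, and $N/64$ otherwise.

The signs $S_{ij}$ are independent, uniform, and independent of the magnitudes $|Z_{ij}|$. Moreover $\mathbb E|Z_{ij}|\ge\sqrt N/2$ and $\epsilon\le1/(16\sqrt N)$. The expected regret is therefore at least
$$\frac m2\cdot\frac{\epsilon\sqrt N}{16}=\Omega\big(\min\{rs,|\alpha|\sqrt{rT}\}\big).$$
To finish, note that $rs\ge\min\{rd/5,T/2\}$ and $|\alpha|\sqrt{rT}\le T$. ∎

**Theorem 2 (Near-minimax regret).** *Let $T\ge d\ge3$. Every normalized convex spectral class $K$ has $R_T(K)=\Omega(M(K))$. On the event of Theorem 1, the combined learner has regret $O((M(K)+1)\ell)$ against all such classes simultaneously. The implied constants are absolute.*

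*Proof.* *Lower bound.* Fix $r$ with $\kappa_r>0$ and a matrix $A$ attaining $\kappa_r$. Among its $r$ largest absolute centered eigenvalues, those of one sign have total magnitude at least $\kappa_r/2$. Suppose they are positive, the other case being symmetric, and let $p\le r$ be their number.

Let $\sigma(j)$ be the sum of the $j$ largest centered eigenvalues. This sequence is concave, with $\sigma(0)=\sigma(d)=0$ and $\sigma(p)\ge\kappa_r/2$. Put $r'=\min\{r,\lfloor d/3\rfloor\}\ge r/5$.

If $p\ge r'$, concavity gives $\sigma(r')/r'\ge\sigma(p)/p$. If $p<r'$, it gives $\sigma(r')\ge\frac23\sigma(p)$. In both cases $\sigma(r')/r'\ge\kappa_r/(3r)$.

Average $A$ over permutations of its top $r'$ eigenvectors and over permutations of the remaining ones. This produces $bI+\alpha\Pi\in K$, with $\Pi$ of rank $r'$ and $|\alpha|\ge\sigma(r')/r'$. Lemma 5 now gives $R_T(K)=\Omega(\min\{rd,\kappa_r\sqrt{T/r}\})$.

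*Upper bound.* Write $M=M(K)$. Since $\kappa_r\le r$, we have $M\le\min\{d^2,T\}$. If $M=d^2$, use (4.7). If $M=0$, every matrix in $K$ is scalar, and we let $\lambda\to\infty$ in (4.6).

Otherwise put $r_0=\lfloor M/d\rfloor<d$. By the definition of $M$,
$$\kappa_r\le M\sqrt{r/T}\qquad\text{for all }r>r_0.$$
Take $A\in K$ and $a=\operatorname{tr}A/d$, and order the $|\delta_i|$ decreasingly. Since $|\delta_i|\le\kappa_i/i$,
$$\sum_{i>r_0}\delta_i^2\le\frac{M^2}T(1+\ln d).$$
If $r_0\ge1$, we also have
$$\sum_{i\le r_0}|\delta_i|\le\kappa_{r_0+1}\le\sqrt{2M^3/(dT)}.$$
Apply (4.6) with $\lambda=4T/M\ge4$. The regret is at most
$$M+c_1\big(4M(1+\ln d)+M\sqrt{8\ell}+\ell\big).\qquad∎$$

**Corollary 1.** *Let $T\ge d\ge3$, $1\le\tau\le d$, and $K=\{A\in\mathcal M:\operatorname{tr}A\le\tau\}$. Up to a factor $O(\ell)$, the minimax regret is*
$$\min\{\sqrt{\tau T},\ (d\tau^2T)^{1/3},\ d^2\},$$
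*and the combined learner attains this rate in polynomial time.*

*Proof.* We have $\kappa_r\le\min\{r,2\tau\}$. A projection of rank $\min\{r,\lfloor\tau\rfloor,\lfloor d/2\rfloor\}$ shows that this is tight up to a constant. So $M(K)$ has the order of
$$\max_r\min\big\{rd,\ \min(r,\tau)\sqrt{T/r}\big\}.$$
Each term is at most $d^2$, at most $\sqrt{\tau T}$, and at most $(rd\cdot\tau^2T/r)^{1/3}$. For the reverse inequality up to a constant, clip $(\tau^2T/d^2)^{1/3}$ to $[\tau,d]$ and round it up to obtain $r$. Now apply Theorem 2. ∎

### 5.2. A Conditional Barrier without Convexity

Let $K_2$ be the set of rank-two orthogonal projections. It has a $1/T$-net of size $(O(T))^{2d}$, so exponential weights gives $R_T(K_2)=O(d\log T)$. We show that an efficient learner with anything close to this regret would solve a detection problem that is believed to be hard.

Given $m$ vectors in $\mathbb R^k$, the problem is to distinguish two cases.

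- **Null:** the vectors are independent standard Gaussians.
- **Planted:** a unit vector $w$ is drawn uniformly. Given $w$, the vectors are independent and standard Gaussian on $w^\perp$. Along $w$ each has an independent component $\sqrt{1-k^{-2}}\,s+g/k$, where $s$ is a fair sign and $g$ is an independent standard normal.

**Hypothesis H.** *For every constant $c\in(0,1)$, no randomized polynomial-time test distinguishes the two cases from $\lfloor k^{2-c}\rfloor$ samples with both error probabilities tending to zero.*

This is an unproved assumption. It is a detection form of the conjectured quadratic sample barrier for Gaussian mixtures with unknown covariance (Davis, Díaz & Wang, 2021). Low-degree lower bounds support that barrier (see also Mao & Wein, 2021). Lattice methods break it when the noise is exponentially small (Zadik et al., 2022), but they are not known to tolerate noise $1/k$.

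Turning a learner into a test is a familiar strategy (Daniely et al., 2013). Here we create the labels by rescaling the unlabeled samples slightly.

**Theorem 3.** *Assume Hypothesis H, and let $c\in(0,1)$ and $T=d^5$. No learner running in time polynomial in $d$ has worst-case expected regret at most $d^{2-c}$ against $K_2$ for all large $d$. This includes learners that predict arbitrary real numbers.*

*Proof.* Suppose such a learner exists. Set
$$d=k+1,\qquad m=\lfloor k^{2-c/2}\rfloor,\qquad N=k^3,\qquad\epsilon=\frac1{10\sqrt k},\qquad\Delta=\frac\epsilon{4k},\qquad\mu=\frac14+\frac1{4k}.$$
Embed the samples $x_1,\dots,x_m$ in $e_0^\perp$. Draw independent fair signs $\zeta_i$, and form
$$z_i=\tfrac12\Big(e_0+\sqrt{(1+\epsilon\zeta_i)/k}\;x_i\Big).$$
Normalize $z_i$ if its length exceeds one. This requires $\|x_i\|^2>2k$, which has probability $e^{-\Omega(k)}$ in both cases.

For $i=1,\dots,m$ in turn, present $z_i$ for $N$ rounds, with independent Bernoulli targets of mean $\mu+\Delta\zeta_i$. This takes $mN\le T$ rounds. Padding with $z=0$, $y=0$ cannot reduce the regret, so the learner's guarantee applies to these rounds.

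Call a round of group $i$ *wrong* if $\operatorname{sign}(\hat y_t-\mu)\ne\zeta_i$, taking $\operatorname{sign}0=1$. The test answers "planted" when fewer than a third of the $mN$ rounds are wrong.

*Planted case.* Let $A=e_0e_0^\top+ww^\top\in K_2$. Unless $z_i$ was normalized,
$$z_i^\top Az_i-(\mu+\Delta\zeta_i)=\frac{1+\epsilon\zeta_i}{4k}\big((w^\top x_i)^2-1\big).$$
The left side therefore has mean square $O(k^{-4})$, including the rare normalization.

Let $\mu_t$ be the mean of the target in round $t$. The label noise cancels in the expected regret, so
$$\mathbb E\sum_t(\hat y_t-\mu_t)^2\le d^{2-c}+O(mNk^{-4})=o(m).$$
Each wrong round contributes at least $\Delta^2=1/(1600N)$ to this sum. The expected fraction of wrong rounds is thus $o(1)$, and the test succeeds with probability $1-o(1)$.

*Null case.* Condition on all groups before $i$. The learner's information about $\zeta_i$ is a function of one draw from $\mathcal N(0,(1+\epsilon\zeta_i)I_k)$ and at most $N$ labels. For $k\ge2$, the relative entropy from the case $\zeta_i=1$ to the case $\zeta_i=-1$ is at most
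$$\frac{k\epsilon^2}{(1-\epsilon)^2}+N\frac{(2\Delta)^2}{3/16}<0.03.$$
By Pinsker's inequality, every round of group $i$ is wrong with conditional probability at least $0.43$. Apply Azuma's inequality to the fractions of wrong rounds in the $m$ groups. With probability $1-o(1)$, more than a third of all rounds are wrong.

The test runs in polynomial time and succeeds in both cases, which contradicts Hypothesis H. ∎

Under Hypothesis H, the exponent $2$ in (4.7) is therefore optimal for polynomial-time learners at $T=d^5$, even against rank-two matrices. We do not determine the best polynomial-time regret against low-rank matrices at shorter horizons. We also leave open whether Theorem 1 can be achieved in $O(d^2)$ time per round.
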